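# Hidden convexity and Pareto optimal allocations for time-consistent quasiconvex risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract** For convex monetary risk measures, Pareto optimal allocations are the minimizers of an inf-convolution. This description fails for general quasiconvex risk measures. We show that time consistency restores it. Suppose that the filtration is atomless at every positive date and trivial at time $0+$, as a Brownian filtration is. Then every monotone, quasiconvex and time-consistent risk measure on $L^\infty$ that preserves constants and is continuous from above becomes convex after a continuous, strictly increasing change of scale. If the risk measure is also relevant, there is a canonical adapted scale in which its whole backward recursion is convex. Consequently, an allocation among such agents is Pareto optimal if and only if it attains a weighted inf-convolution of the rescaled risk measures. Counterexamples show that time consistency, continuity from above and the assumption on the filtration cannot be dropped.

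**Keywords** Risk measures · Quasiconvex · Time consistency · Convexification · Pareto optimal · Inf-convolution

**JEL classification** D81 · G11 · G13 · G22

## 1 Introduction

Since Borch [4], efficient ways of sharing a risk have been found by minimizing a weighted sum of the agents' objectives. For convex monetary risk measures the weights can be taken equal, and Pareto optimality is equivalent to exactness of the inf-convolution (Barrieu and El Karoui [2], Jouini et al. [17]).

Without cash-additivity, preference for diversification is expressed by quasiconvexity. See Cerreia-Vioglio et al. [5], Drapeau and Kupper [11] and, for the conditional and dynamic theory, Frittelli and Maggis [15] and Bielecki et al. [3]. Mastrogiacomo and Rosazza Gianin [20] asked how much of the theory of risk sharing survives in this class. Replacing the sum by a maximum, they proved that exactness of the resulting quasiconvex inf-convolution implies weak Pareto optimality, and that the converse fails. One could hope to recover weighted sums by measuring each agent's risk in a different unit. In general this is impossible, because a quasiconvex function need not have any strictly increasing transform that is convex (see Kannai [18]).

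In this paper we prove that this obstruction disappears when information arrives diffusely and the agents are time-consistent. We assume that the filtration is atomless at positive dates and trivial at time $0+$. We consider risk measures that preserve constants and satisfy the standing assumption of [20]: monotonicity, quasiconvexity and continuity from above. Our main result (Theorem 2) says that *every such time-consistent risk measure is a strictly increasing transform of a convex functional*. No smoothness, strict monotonicity, law invariance or domination is required. If the risk measure is relevant, one adapted change of scale makes all the transition operators convex at once. The risk measure is then the certainty equivalent of a convex recursive evaluation.

For these agents we obtain the full analogue of the theorem of Jouini et al. (Theorem 16). The rescaled risk possibility set is convex, and Pareto optimality is equivalent to exactness of a weighted inf-convolution. Under relevance, Borch's rule holds at every date with adapted weights. We also show that, in a Brownian filtration, a quasiconvex $g$-expectation with a Lipschitz driver is necessarily convex and cash-additive (Corollary 13).

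The closest earlier results obtain convexity from an additive structure. Debreu and Koopmans [8] showed that all but at most one of the nonconstant terms of a quasiconvex separable sum are convex. Monteiro [21] treated integral functionals on atomless spaces, and Ararat et al. [1] extended the method to naturally quasiconvex conditional risk measures. Kupper and Schachermayer [19] showed that, under regularity conditions, law invariance and time consistency force the form $u^{-1}(E[u(X)])$. We have neither additivity nor law invariance. We do borrow from [8] the idea of using one block of coordinates to measure the curvature of another. The notion of a least convex representation is due to Debreu [7]. The use of Lebesgue continuity and atomless information as a source of rigidity has a precedent in Delbaen [9], for comonotone monetary utilities.

Recent work on dynamic risk measures that are not cash-additive constructs examples (Di Nunno and Rosazza Gianin [10]) or characterizes those induced by BSDEs under domination (Ferrari et al. [14]). Dynamic Pareto optima have been studied for concave recursive utilities (Duffie et al. [12], Dumas et al. [13]) and for cash-additive risk measures (Tam et al. [23]). To our knowledge, convexity up to a change of scale has not previously been derived from time consistency in this generality.

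The paper is organized as follows. Sect. 2 collects the assumptions. The convexification theorem is proved in Sect. 3. Sect. 4 applies it to risk sharing and contains the counterexamples. Two standard duality lemmas are proved in the Appendix.

## 2 Preliminaries and assumptions

Let $(\Omega,\mathcal F,P)$ be a probability space with a filtration $(\mathcal F_t)_{t\in[0,T]}$ such that $\mathcal F_T=\mathcal F$. We write $L^\infty=L^\infty(\mathcal F)$ and $L^\infty_t=L^\infty(\mathcal F_t)$. We denote by $\mathcal M_1$ the set of probability measures absolutely continuous with respect to $P$. Random variables represent losses, and relations between them hold almost surely.

**Assumption (AF):** $\bigcap_{t>0}\mathcal F_t$ is $P$-trivial, and $(\Omega,\mathcal F_t,P)$ is atomless for every $t>0$.

This holds for the natural filtration of a Brownian motion, by Blumenthal's zero-one law. Under (AF) we identify $L^\infty_0$ with $\mathbb R$.

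We use the following properties of a risk measure $\pi:L^\infty\to\mathbb R$:

- monotonicity: $X\le Y$ implies $\pi(X)\le\pi(Y)$;
- quasiconvexity: $\pi(\theta X+(1-\theta)Y)\le\pi(X)\vee\pi(Y)$ for $\theta\in[0,1]$;
- continuity from above (below): $X_n\downarrow X$ ($X_n\uparrow X$) in $L^\infty$ implies $\pi(X_n)\to\pi(X)$;
- cash-additivity: $\pi(X+c)=\pi(X)+c$ for $c\in\mathbb R$;
- relevance: $\pi(c+\varepsilon1_A)>\pi(c)$ for $c\in\mathbb R$, $\varepsilon>0$ and $P(A)>0$.

The next assumption is the one used in [20].

**Assumption (Aπ):** $\pi$ is monotone, quasiconvex and continuous from above.

**Assumption (TC):** There are monotone maps $\pi_t:L^\infty\to L^\infty_t$, $t\in[0,T]$, with $\pi_0=\pi$, such that

- (a) $\pi_t(X1_A+Y1_{A^c})=\pi_t(X)1_A+\pi_t(Y)1_{A^c}$ for $A\in\mathcal F_t$ (locality);
- (b) $\pi_t(y)=y$ for $y\in L^\infty_t$;
- (c) $\pi_s\circ\pi_t=\pi_s$ for $s\le t$.

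Thus $\pi_t(X)$ is the certainty equivalent of $X$ at time $t$. In particular, $\pi(c)=c$ and $|\pi_t(X)|\le\|X\|_\infty$.

As in [5, 20], we set
$$R(x,Q)\triangleq\inf\{\pi(Y):E_Q[Y]=x\},\qquad (x,Q)\in\mathbb R\times\mathcal M_1 .$$
The Greenberg–Pierskalla subdifferential of $\pi$ at $\xi$ is
$$\partial^{GP}\pi(\xi)\triangleq\{Z\in L^1:\ E[Z(Y-\xi)]<0\text{ whenever }\pi(Y)<\pi(\xi)\}.$$

**Definition 1** A *scale at time $t$* is a real function $\phi(\omega,y)$ on $\Omega\times\mathbb R$ that is $\mathcal F_t$-measurable in $\omega$ and, for almost every $\omega$, continuous and strictly increasing in $y$. For $y\in L_t^\infty$ we write $\phi(y)$ for $\omega\mapsto\phi(\omega,y(\omega))$. Inverses are taken in the second variable.

Under (AF), a scale at time $0$ is a deterministic function. Convexity of a map whose values are random variables refers to the almost sure order.

## 3 Convexity of time-consistent quasiconvex risk measures

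Throughout this section, (AF) holds and $\pi$ satisfies (Aπ) and (TC).

**Theorem 2**

*(i) $\pi$ is continuous from below, and there is a scale $\phi_0$ at time $0$ such that $\phi_0\circ\pi$ is convex.*

*(ii) If $\pi$ is relevant, there are scales $\phi_t$, $t\in[0,T]$, with $\phi_T(y)=y$, such that for all $s\le t$ the operator*
$$\mathcal E_{s,t}\triangleq\phi_s\circ\pi_s\circ\phi_t^{-1}$$
*is convex on the convex set $\phi_t(L^\infty_t)$. In particular, $V_t\triangleq\phi_t\circ\pi_t=\mathcal E_{t,T}$ is convex.*

*(iii) The scales in (i) and (ii) can be chosen so that $\phi_t(0)=0$, $\phi_t(1)=1$, and $\psi\circ\phi_t^{-1}$ is a.s. convex whenever $\psi$ is a scale at time $t$ for which $\psi\circ\pi_t$ is convex. These conditions, together with convexity of $\phi_t\circ\pi_t$, determine $\phi_t$.*

*Remark 3* (a) In (ii) we have $V_s=\mathcal E_{s,t}\circ V_t$, and $\pi_t(X)$ is the unique $y\in L^\infty_t$ with $V_t(y)=V_t(X)$. Conversely, let $V_t$ be monotone, local and convex maps with $\mathcal F_t$-measurable values, whose restrictions to $L^\infty_t$ are scales $\phi_t$. Suppose that, for $s\le t$, $V_s(X)$ depends on $X$ only through $V_t(X)$. Then $\pi_t=\phi_t^{-1}\circ V_t$ satisfies (TC) and $\pi_0$ is quasiconvex. So, among relevant risk measures that are continuous from above, (ii) describes the time-consistent quasiconvex ones exactly.

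(b) A change of scale is really needed. For a convex, strictly increasing $u$, the risk measure $u^{-1}(E[u(X)])$ satisfies our assumptions and is in general not convex.

(c) Convexity of $\mathcal E_{s,t}$ does not follow from that of $V_s$ and $V_t$, because $\phi_t^{-1}$ is concave. It holds because the scales in (iii) are as little convex as possible.

We first convexify $\pi$ on bounded ranges of levels. We then construct the scales at all dates by a discrete version of Perron's method.

### 3.1 The initial date

**Lemma 4** *For $c\in\mathbb R$ and $L\ge0$, we have $\pi(c\pm L1_B)\to c$ as $P(B)\to0$, uniformly in $B$.*

*Proof* If this failed for the plus sign, there would be $\varepsilon>0$ and sets $B_n$ with $P(B_n)\le2^{-n}$ and $\pi(c+L1_{B_n})\ge c+\varepsilon$. The sets $\bigcup_{k\ge n}B_k$ decrease to a null set, which contradicts continuity from above.

For the minus sign, observe that the midpoint of $c-L1_B$ and $c-2\varepsilon+L1_B$ is the constant $c-\varepsilon$. When $P(B)$ is small, the second position has risk below $c-\varepsilon$. Quasiconvexity then gives $\pi(c-L1_B)\ge c-\varepsilon$. ∎

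**Lemma 5** *If $t_n\downarrow0$ with $t_n>0$, then $\pi_{t_n}(X)\to\pi(X)$ a.s. for every $X\in L^\infty$.*

*Proof* Put $Y_n=\pi_{t_n}(X)$. By (AF), $\limsup Y_n$ and $\liminf Y_n$ are constants. Take $c<\limsup Y_n$ and define
$$\zeta_1=Y_1,\qquad \zeta_n=Y_n1_{\{Y_n>c\}}+\zeta_{n-1}1_{\{Y_n\le c\}} .$$
If $\pi_{t_{n-1}}(\zeta_{n-1})=Y_{n-1}$, then $\pi_{t_n}(\zeta_{n-1})=Y_n$, and locality gives $\pi_{t_n}(\zeta_n)=Y_n$. By induction, $\pi(\zeta_n)=\pi(X)$ for all $n$.

The $\zeta_n$ are uniformly bounded, and $\zeta_n>c$ on $\bigcup_{k\le n}\{Y_k>c\}$. The probability of this event tends to one, so Lemma 4 yields $\pi(X)\ge c$. Hence $\pi(X)\ge\limsup Y_n$. Reversing the inequalities gives $\pi(X)\le\liminf Y_n$. ∎

**Proposition 6** *Let $\alpha<\beta$. There is a continuous nondecreasing function $h$ on $(-\infty,\beta]$, strictly increasing on $[\alpha,\beta]$, such that $h\circ\pi$ is midpoint convex on $\{\pi\le\beta\}$. Moreover, $\pi$ is continuous from below.*

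*Proof* Put $\ell=\beta+1$. By Lemma 4 there is an integer $J\ge2$ such that $\pi((\alpha-1)1_{B^c}+\ell1_B)<\alpha$ whenever $P(B)\le1/J$. Fix $t_n\downarrow0$, and partition $\Omega$ into sets $B_{n,1},\dots,B_{n,J}\in\mathcal F_{t_n}$ of probability $1/J$. Define
$$K_n=\{(a,b)\in\mathbb R^2:\ \pi(a1_{B_{n,j}^c}+b1_{B_{n,j}})<\alpha\text{ for all }j\}.$$
This set is convex, and is stable under decreasing either coordinate. It contains $(\alpha-1,\ell)$ and $(-\infty,\alpha)^2$. Averaging over $j$ shows that $(J-1)a+b<J\alpha$ on $K_n$.

Hence $\psi_n(b)=\sup\{a:(a,b)\in K_n\}$ is concave and nonincreasing on $(-\infty,\ell]$, and
$$\alpha-1\le\psi_n(b)\le\alpha-\frac{b-\alpha}{J-1},\qquad \psi_n(b)\ge\alpha\ \text{ for }b<\alpha .$$
A locally bounded sequence of concave functions has a subsequence that converges on the interior of the domain [22, Theorem 10.9]. We may therefore assume that $\psi_n\to\psi$ on $(-\infty,\ell)$. The limit is concave and continuous, $\psi(\alpha)=\alpha$, and $\psi(b)<\alpha$ for $b>\alpha$. By concavity it is strictly decreasing on $[\alpha,\ell)$. Set $h=-\psi$.

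Let $\pi(X_1),\pi(X_2)\le\beta$ and $\bar X=(X_1+X_2)/2$. Choose numbers
$$b_i\in(\pi(X_i),\ell),\qquad a_i<\psi(b_i),\qquad c<\pi(\bar X).$$
Put $\bar a=(a_1+a_2)/2$ and $d=b_1\wedge b_2\wedge c$. For large $n$ we have $(a_i,b_i)\in K_n$. By Lemma 5, the events
$$G_n=\{\pi_{t_n}(X_1)\le b_1,\ \pi_{t_n}(X_2)\le b_2,\ \pi_{t_n}(\bar X)\ge c\}\in\mathcal F_{t_n}$$
have probability tending to one. For $B=B_{n,j}$, put
$$X_i'=a_i1_{B^c}+X_i1_{B\cap G_n}+d1_{B\setminus G_n}.$$
Then $\pi_{t_n}(X_i')\le a_i1_{B^c}+b_i1_B$, so $\pi(X_i')<\alpha$. The midpoint of $X_1'$ and $X_2'$ therefore has risk below $\alpha$. Its conditional risk at $t_n$ is at least
$$H=\bar a1_{B^c}+c1_B-(c-d)1_{G_n^c},$$
so $\pi(H)<\alpha$.

Fix $\delta\in(0,1)$. By Lemma 4, the position $H'=\alpha-1+\frac{1-\delta}{\delta}(c-d)1_{G_n^c}$ also has risk below $\alpha$ for large $n$. The terms in $1_{G_n^c}$ cancel in $(1-\delta)H+\delta H'$. Since $j$ is arbitrary, for all large $n$,
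$$(1-\delta)(\bar a,c)+\delta(\alpha-1,\alpha-1)\in K_n .$$
Letting $n\to\infty$ and then $\delta\to0$ gives $\psi(c)\ge\bar a$. Now let $c\uparrow\pi(\bar X)$, $a_i\uparrow\psi(b_i)$ and $b_i\downarrow\pi(X_i)$. This proves midpoint convexity.

Finally, let $X_n\uparrow X$. Choose $[\alpha,\beta]$ containing the values of all $X_n$ and all $2X-X_n$. Then
$$2h(\pi(X))\le h(\pi(X_n))+h(\pi(2X-X_n)).$$
The last term tends to $h(\pi(X))$ by continuity from above. Since $h$ is strictly increasing on $[\alpha,\beta]$, we get $\pi(X_n)\to\pi(X)$. ∎

### 3.2 Construction of the scales

In this subsection we fix $t\in[0,T]$. If $t>0$, we assume that $\pi$ is relevant.

**Lemma 7** *We have $\pi_t(\theta X+(1-\theta)Y)\le\pi_t(X)\vee\pi_t(Y)$ for $\theta\in[0,1]$. Moreover, $\pi_t(X_n)\to\pi_t(X)$ a.s. whenever $X_n\to X$ boundedly a.s.*

*Proof* By monotonicity, it suffices to prove the second claim for monotone sequences. Both claims are then known for $t=0$.

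Let $t>0$. For a non-null $A\in\mathcal F_t$ and $c\in\mathbb R$, put $\hat X=X1_A+c1_{A^c}$. If $\pi_t(X)\le c$ on $A$, then $\pi(\hat X)\le c$. If $\pi_t(X)\ge c+\varepsilon$ on $A$, then $\pi(\hat X)\ge\pi(c+\varepsilon1_A)>c$.

Suppose that quasiconvexity fails. Then, for some $A,c,\varepsilon$, the first case applies to $X$ and $Y$, and the second to their convex combination. This contradicts quasiconvexity of $\pi$. Suppose that convergence fails along a monotone sequence. Then, for some $A,c,\varepsilon$, one case applies to every $X_n$ and the other to $X$. This contradicts $\pi(\hat X_n)\to\pi(\hat X)$. ∎

For $a,b\in L^\infty_t$, define
$$M(a,b)\triangleq\operatorname{ess\,sup}\Big\{\pi_t\Big(\frac{X+Y}2\Big):\ \pi_t(X)\le a,\ \pi_t(Y)\le b\Big\}.$$
The map $M$ is symmetric and monotone, and $(a+b)/2\le M(a,b)\le a\vee b$. It is also local: on any $A\in\mathcal F_t$, it depends only on the restrictions of $a$ and $b$ to $A$.

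By locality, the set in the definition is directed upwards. So $M(a,b)$ is the limit of an increasing sequence of its elements. Together with continuity from below, (TC) and quasiconvexity, this gives
$$\pi(M(a,b))\le\pi(a)\vee\pi(b).\tag{1}$$

Let $\beta\in\mathbb R$. A *$\beta$-convexifier* is a map $F$ from $\{y\in L^\infty_t:y\le\beta\}$ to finite random variables such that $F$ is monotone and continuous from below, and $F\circ\pi_t$ is midpoint convex on $\{X:\pi_t(X)\le\beta\}$. The same increasing sequence shows that $2F(M(a,b))\le F(a)+F(b)$ for $a,b\le\beta$.

A *chain of length $N$* is a sequence $y_0,\dots,y_N$ in $L^\infty_t$ with
$$y_k\le M(y_{k-1},y_{k+1}),\qquad 0<k<N .$$
If all $y_k\le\beta$ and $F$ is a $\beta$-convexifier, then $k\mapsto F(y_k)$ is convex. Thus
$$F(y_k)\le\Big(1-\frac kN\Big)F(y_0)+\frac kN F(y_N).\tag{2}$$

Fix real numbers $\alpha<\beta$. From now on $N$ is even. Let $(\gamma^N_k)_{0\le k\le N}$ be the componentwise essential supremum of all chains with $y_0=\alpha$ and $y_k\le\beta$ for every $k$. By monotonicity of $M$, it is itself such a chain. It dominates the chain $\alpha+(\beta-\alpha)k/N$, so $\gamma^N_N=\beta$.

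**Lemma 8** *Let $0\le i<j\le N$, $X,Y\in L^\infty$ and $X_k=X+\frac{k-i}{j-i}(Y-X)$. On the event $A=\{\pi_t(X)\le\gamma_i^N,\ \pi_t(Y)\le\gamma^N_j\}$ we have $\pi_t(X_k)\le\gamma^N_k$ for $i\le k\le j$.*

*Proof* For $i<k<j$, let $y_k=\gamma^N_k\vee\pi_t(X_k)$ on $A$. In all other cases let $y_k=\gamma_k^N$. By Lemma 7, $y_k\le\beta$.

Since $y\ge\gamma^N$, we have $\gamma_k^N\le M(y_{k-1},y_{k+1})$ for $0<k<N$. For $i<k<j$ we also have, on $A$,
$$\pi_t(X_k)\le M(\pi_t(X_{k-1}),\pi_t(X_{k+1}))\le M(y_{k-1},y_{k+1}).$$
Hence $y$ is a chain, and maximality gives $y=\gamma^N$. ∎

Taking $X=\gamma_i^N$ and $Y=\gamma_j^N$ shows that $k\mapsto\gamma_k^N$ is concave. It is nondecreasing because its last term is the largest. Let $\gamma^N(\theta)$, $\theta\in[0,1]$, be its linear interpolation at the points $k/N$, and set
$$\gamma(\theta)\triangleq\liminf_{N\to\infty}\gamma^N(\theta).$$
Outside a null set, $\gamma$ is concave and nondecreasing, $\gamma(0)=\alpha$, and $\alpha+\theta(\beta-\alpha)\le\gamma(\theta)\le\beta$. In particular, $\gamma$ is continuous on $(0,1]$. The essential point is that it does not jump at $0$.

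**Lemma 9** *$\gamma(0+)=\alpha$ a.s.*

*Proof* If $t=0$, apply (2) with the function $h$ of Proposition 6. This gives $h(\gamma(\theta))\le(1-\theta)h(\alpha)+\theta h(\beta)$, and the claim follows.

Let $t>0$. Put
$$\kappa(p)=\sup\{\pi(\alpha+(\beta-\alpha)1_B):P(B)\le p\},$$
so that $\kappa(0+)=\alpha$ by Lemma 4. Fix $1\le k\le N$. For a finite word $w$ of signs $\pm1$, let $S(w)$ be the final position of the walk that starts at $k$, has steps $w$, and is stopped on reaching $\{0,N\}$. By the gambler's ruin formula, there is $r$ such that the proportion of words of length $r$ with $S(w)\ne0$ is at most $2k/N$.

Since $\mathcal F_t$ is atomless, there is an $\mathcal F_t$-measurable vector $(U_1,\dots,U_r)$ uniformly distributed on $\{-1,1\}^r$. For each word $v$ of length $l\le r$, put
$$\eta_v=\gamma^N_{S(v_1U_1,\dots,v_lU_l)}\in L^\infty_t .$$
If $l<r$, then $\eta_v\le M(\eta_{v+},\eta_{v-})$, where $v\pm$ are the two one-letter extensions of $v$. Indeed, on each event where $U$ is constant, this is either the chain inequality or, if the walk has stopped, the identity $M(a,a)=a$. Repeated use of (1) gives
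$$\pi(\gamma_k^N)\le\max_{v\in\{-1,1\}^r}\pi(\eta_v).$$
For each such $v$, the vector $(v_1U_1,\dots,v_rU_r)$ is uniform. So $\eta_v=\alpha$ outside an event of probability at most $2k/N$. Therefore $\pi(\gamma^N_k)\le\kappa(2k/N)$.

Take $k=\lceil N\theta\rceil$. Then $\pi(\gamma^N(\theta))\le\kappa(4\theta)$ whenever $N\theta\ge1$. Monotonicity and continuity from below give $\pi(\gamma(\theta))\le\kappa(4\theta)$. Thus $\pi(\gamma(0+))\le\alpha$. Since $\gamma(0+)\ge\alpha$, relevance completes the proof. ∎

For $y\le\beta$, define $\chi(y)\triangleq\inf\{\theta\in[0,1]:\gamma(\theta)>y\}$, with $\inf\emptyset=1$.

**Proposition 10** *Almost surely, $\gamma$ is an increasing homeomorphism from $[0,1]$ onto $[\alpha,\beta]$, with inverse $\chi$. The map $\chi$ is a $\beta$-convexifier. Moreover, $\gamma^N\le\gamma$, and $\gamma^N\to\gamma$ uniformly on $[0,1]$, a.s.*

*Proof* Being continuous, concave and nondecreasing, $\gamma$ is strictly increasing until it reaches $\beta$. So $\chi$ vanishes on $(-\infty,\alpha]$, and is the continuous inverse of $\gamma$ on $[\alpha,\beta)$.

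Let $\pi_t(X),\pi_t(Y)\le\beta$, and put $\theta_1=\chi(\pi_t(X))$, $\theta_2=\chi(\pi_t(Y))$. We claim that
$$\pi_t\Big(\frac{X+Y}2\Big)\le\gamma\Big(\frac{\theta_1+\theta_2}2\Big).\tag{3}$$
Fix $\omega$ outside a null set, so that the conclusions of Lemma 8 hold for all $N,i,j$ and both orderings of $X,Y$. For $\varepsilon>0$, put $\theta'_l=(\theta_l+\varepsilon)\wedge1$. Either $\theta_1'=1$ or $\gamma(\theta'_1)>\pi_t(X)$. In both cases $\pi_t(X)\le\gamma^N_i$ for large $N$, where $i=2\lceil N\theta_1'/2\rceil$. Likewise $\pi_t(Y)\le\gamma_j^N$, where $j=2\lceil N\theta_2'/2\rceil$.

By Lemma 8, or by Lemma 7 if $i=j$, the left side of (3) is at most $\gamma^N_{(i+j)/2}$. For large $N$ we have $(i+j)/(2N)\le(\theta_1+\theta_2)/2+2\varepsilon$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves (3).

It follows that $\chi$ is a $\beta'$-convexifier for every $\beta'<\beta$. Apply this conclusion with $\beta+1$ in place of $\beta$. We obtain a $\beta$-convexifier $\tilde\chi$ that is continuous and strictly increasing on $[\alpha,\beta]$. By (2),
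$$\tilde\chi(\gamma(\theta))\le(1-\theta)\tilde\chi(\alpha)+\theta\tilde\chi(\beta).$$
Hence $\gamma(\theta)<\beta$ for $\theta<1$, and $\gamma$ is a homeomorphism. Now (3) shows that $\chi$ is a $\beta$-convexifier.

Finally, (2) with $F=\chi$ gives $\gamma_k^N\le\gamma(k/N)$, so $\gamma^N\le\gamma$ by concavity. Thus $\gamma^N\to\gamma$ pointwise. The convergence is uniform because the functions are monotone and the limit is continuous. ∎

The next inequality is what makes the transition operators convex. In its proof, chains of the same length are built in all states, although their endpoints are random.

**Proposition 11** *Let $F$ be a $\beta'$-convexifier for some $\beta'\in\mathbb R$. If $a,b\in L_t^\infty$ take values in $[\alpha,\beta\wedge\beta']$, then*
$$F\Big(\gamma\Big(\frac{\chi(a)+\chi(b)}2\Big)\Big)\le\frac{F(a)+F(b)}2 .$$

*Proof* Put $p=\chi(a\wedge b)$, $q=\chi(a\vee b)$ and $c=\gamma((p+q)/2)$. Fix an integer $r\ge1$. On $\{p<q\}$, let $N$ be the least even integer with $N(q-p)\ge2r$, let $i=\lfloor Np\rfloor$, and set
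$$z_k=\gamma^N_{i+k},\qquad0\le k\le2r .$$
These terms are defined because $i+2r\le Nq$. On $\{p=q\}$, set $z_k=a$.

The indices $N$ and $i$ are $\mathcal F_t$-measurable and take countably many values. By locality of $M$, $z$ is a chain of length $2r$. Since $\gamma^N\le\gamma$, we have $z_0\le a\wedge b$ and $z_k\le a\vee b$ for all $k$.

Reverse the chain on $\{a>b\}$. The result is a chain with first term at most $a$, last term at most $b$, and the same middle term $c_r=z_r$. By (2), $2F(c_r)\le F(a)+F(b)$.

As $r\to\infty$, on $\{p<q\}$ we have $N\to\infty$ and $(i+r)/N\to(p+q)/2$. Proposition 10 gives $c_r\to c$ a.s. Apply monotonicity and continuity from below of $F$ to $\inf_{r'\ge r}c_{r'}\uparrow c$. ∎

*Proof of Theorem 2* Continuity from below was proved in Proposition 6. Fix $t$ as in this subsection, and let $\chi^{(n)}$ correspond to $[\alpha,\beta]=[-n,n]$.

Let $n<n'$, and let $a,b\in[-n,n]$ be rational. Let $c$ and $c'$ be their midpoints in the coordinates $\chi^{(n)}$ and $\chi^{(n')}$, respectively. Proposition 11 for $[-n,n]$ with $F=\chi^{(n')}$ gives $c\le c'$. Proposition 11 for $[-n',n']$ with $F=\chi^{(n)}$ gives $c'\le c$. By continuity, the two midpoints agree a.s. for all real $a,b\in[-n,n]$. Hence $\chi^{(n')}$ is an affine function of $\chi^{(n)}$ on this interval. We can therefore define a scale by
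$$\phi_t(y)\triangleq\frac{\chi^{(n)}(y)-\chi^{(n)}(0)}{\chi^{(n)}(1)-\chi^{(n)}(0)},\qquad n\ge|y|\vee1 .$$
By Proposition 10, $\phi_t\circ\pi_t$ is midpoint convex. By Lemma 7 it is convex. The case $t=0$ proves (i).

Let $F$ be any monotone map on $L^\infty_t$ that is continuous from below and for which $F\circ\pi_t$ is convex. Proposition 11 gives
$$F\Big(\phi_t^{-1}\Big(\frac{\phi_t(a)+\phi_t(b)}2\Big)\Big)\le\frac{F(a)+F(b)}2,\qquad a,b\in L^\infty_t .\tag{4}$$
Taking $F=\psi$ and rational $a,b$ proves the convexity statement in (iii). Two scales satisfying the conditions of (iii) are convex functions of each other. They are therefore affinely related, and equal by normalization.

For (ii), note that $\phi_t(L_t^\infty)$ is convex because $\phi_t$ is continuous and increasing. For $s\le t$, take $F=\phi_s\circ\pi_s$. It is monotone and continuous from below, and $F\circ\pi_t=\phi_s\circ\pi_s$ is convex. Then (4) is midpoint convexity of $\mathcal E_{s,t}$, and Lemma 7 extends it to convexity.

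Finally, $\pi_T$ is the identity. So $\phi_T$ is convex, and $\phi_T^{-1}$ is convex by (iii). Hence $\phi_T(y)=y$. ∎

By locality and Lemma 7, the convexity inequality for $V_t$ also holds with $\mathcal F_t$-measurable weights in $[0,1]$.

### 3.3 Identification of a scale

A convexifying scale can often be read from the price of a fair bet that is settled immediately.

**Proposition 12** *Let $u$ be a scale at time $0$. Suppose that there are $t_n\downarrow0$, $t_n>0$, and $A_n\in\mathcal F_{t_n}$ such that, for all $a,b\in\mathbb R$,*
$$\limsup_n\pi(a1_{A_n}+b1_{A_n^c})\le u^{-1}\Big(\frac{u(a)+u(b)}2\Big).$$
*Then $u\circ\pi$ is convex. This applies, in particular, if $\pi(X)\le u^{-1}(E[u(X)])$ for all $X\in L^\infty$.*

*Proof* Take $a>\pi(X)$ and $b>\pi(Y)$, and put $G_n=\{\pi_{t_n}(X)\le a,\ \pi_{t_n}(Y)\le b\}$. Define
$$X_n=(X1_{A_n}+Y1_{A_n^c})1_{G_n}+(a\wedge b)1_{G_n^c},$$
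and define $Y_n$ by exchanging $X$ and $Y$. By (TC),
$$\pi(X_n)\le\pi(a1_{A_n}+b1_{A_n^c}),\qquad\pi(Y_n)\le\pi(b1_{A_n}+a1_{A_n^c}).$$
By Lemma 5, $X_n+Y_n\to X+Y$ boundedly a.s. Quasiconvexity and Lemma 7 give $2u(\pi(\frac{X+Y}2))\le u(a)+u(b)$. Letting $a\downarrow\pi(X)$ and $b\downarrow\pi(Y)$ gives midpoint convexity, hence convexity. For the last statement, choose $P(A_n)=1/2$. ∎

**Corollary 13** *Let the filtration be generated by a Brownian motion $W$. Let $g(\omega,t,y,z)$ be progressively measurable and uniformly Lipschitz in $(y,z)$, with $g(t,y,0)=0$. Define $\pi(X)=Y_0$, where*
$$Y_t=X+\int_t^Tg(s,Y_s,Z_s)\,ds-\int_t^TZ_s\,dW_s .$$
*If $\pi$ is quasiconvex on $L^\infty$, then it is convex and cash-additive.*

*Proof* A $g$-expectation is monotone, is continuous in $L^2$ and satisfies (TC); see [6]. Let $\mu$ be the Lipschitz constant. Along any solution we can write $g(s,Y_s,Z_s)=b_s\cdot Z_s$ with $|b_s|\le\mu$.

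For $\eta\in L^\infty_t$, Girsanov's theorem gives $\pi(\eta)=E[D\eta]$, where $D$ is the stochastic exponential of $\int b\,dW$ at time $t$. Since $E|D-1|\le(e^{\mu^2t}-1)^{1/2}$, Proposition 12 applies with $u(y)=y$ and $P(A_n)=1/2$. So $\pi$ is convex.

The remaining step is well known (compare [16]). By convexity,
$$\pi(X+c)\le(1-\varepsilon)\,\pi\big(X/(1-\varepsilon)\big)+c .$$
Let $\varepsilon\to0$, and then apply the resulting inequality also to $X+c$ and $-c$. ∎

## 4 Pareto optimal allocations and optimal risk sharing

Consider agents $i=1,\dots,I$, with $I\ge2$, who have risk measures $\pi^i$ and share an aggregate risk $X\in L^\infty$.

**Definition 14** The set of attainable allocations is $A(X)\triangleq\{\xi\in(L^\infty)^I:\sum_i\xi_i=X\}$. An allocation $\xi\in A(X)$ is:

- (a) *Pareto optimal* if no $\eta\in A(X)$ satisfies $\pi^i(\eta_i)\le\pi^i(\xi_i)$ for all $i$, with strict inequality for some $i$;
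- (b) *weakly Pareto optimal* if no $\eta\in A(X)$ satisfies $\pi^i(\eta_i)<\pi^i(\xi_i)$ for all $i$.

Our benchmark is the following result.

**Theorem 15** (Jouini et al. [16a]) *Let $\pi^1,\pi^2$ be monotone, convex, cash-additive and $\sigma(L^\infty,L^1)$-lower semicontinuous, with $\pi^i(0)=0$. An allocation $\xi\in A(X)$ is Pareto optimal if and only if it minimizes $\pi^1(\xi_1)+\pi^2(\xi_2)$ over $A(X)$. This holds if and only if the subdifferentials $\partial\pi^1(\xi_1)$ and $\partial\pi^2(\xi_2)$ intersect in $(L^\infty)^*$.*

From now on, except in Sect. 4.1, (AF) holds and every $\pi^i$ satisfies (Aπ) and (TC). Let $\phi^i$ be the time-$0$ scale of agent $i$ given by Theorem 2, and put $V^i=\phi^i\circ\pi^i$. Each scale depends only on that agent's risk measure. For $\lambda\in[0,\infty)^I$, define
$$V^\square_\lambda(X)\triangleq\inf_{\eta\in A(X)}\sum_i\lambda_iV^i(\eta_i),\qquad
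\mathcal U(X)\triangleq\{(V^i(\eta_i))_i:\eta\in A(X)\}+\mathbb R^I_+ .$$

**Theorem 16** *The set $\mathcal U(X)$ is convex. For $\xi\in A(X)$, the following are equivalent:*

*(i) $\xi$ is Pareto optimal;*

*(ii) $\xi$ is weakly Pareto optimal;*

*(iii) $V_\lambda^\square(X)=\sum_i\lambda_iV^i(\xi_i)$ for some $\lambda\in(0,\infty)^I$;*

*(iv) there is $Q\in\mathcal M_1$ such that $\pi^i(\xi_i)=R^i(E_Q[\xi_i],Q)$ for all $i$;*

*(v) $\bigcap_i\partial^{GP}\pi^i(\xi_i)\neq\emptyset$.*

*Suppose that these conditions hold, that $Q$ is as in (iv), and that all $\pi^i$ are relevant. Then for every $t$ there are finite $\mathcal F_t$-measurable weights $\lambda^i_t\ge0$, strictly positive $Q$-a.s., such that*
$$\sum_i\lambda_t^iV^i_t(\xi_i)\le\sum_i\lambda^i_tV_t^i(\eta_i)\qquad\text{for all }\eta\in A(X).\tag{5}$$

*Remark 17* (a) The equivalence with (iv) and (v) is the usual separation argument, once the necessary regularity is known. Convexity of $\mathcal U(X)$, condition (iii) and inequality (5) are the parts that need hidden convexity.

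(b) Under relevance, the problem in (iii) splits at any date $t$. It amounts to minimizing $\sum_i\lambda_i\mathcal E^i_{0,t}(v_i)$ over continuation values $v_i\in\phi_t^i(L_t^\infty)$ that dominate $V^i_t(\eta_i)$ for some $\eta\in A(X)$. By Theorem 2(ii), this is again a convex problem.

(c) The theorem does not assert that Pareto optima exist. Two expectations under distinct equivalent probabilities satisfy all our assumptions and admit none.

*Proof of Theorem 16* Convexity of $\mathcal U(X)$ follows from that of the $V^i$. We next show that
$$\pi^i(Y-\varepsilon)<\pi^i(Y)\qquad(Y\in L^\infty,\ \varepsilon>0).\tag{6}$$
Otherwise the convex nondecreasing function $c\mapsto V^i(Y+c)$ would be constant on $(-\infty,0]$. This is impossible, because $\pi^i(Y+c)<\pi^i(Y)$ for $c<-2\|Y\|_\infty$.

The implications (iii) ⇒ (i) ⇒ (ii) are immediate.

(ii) ⇒ (v). By Lemma 23, the nonempty sets $C_i=\{\pi^i<\pi^i(\xi_i)\}$ are convex and norm-open. Their sum does not contain $X$. By the Hahn–Banach theorem and Lemma 23, there is a probability density $Z$ with $E[Z(Y-X)]<0$ for all $Y\in\sum_iC_i$. Since $\xi_j-\varepsilon\in C_j$ by (6), we obtain $E[Z(Y-\xi_i)]\le0$ for $Y\in C_i$. Openness makes the inequality strict.

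(iv) ⇔ (v). By Lemma 23, every element of $\partial^{GP}\pi^i(\xi_i)$ is a positive multiple of a probability density. By monotonicity, the equality in (iv) says that $E_Q[Y]\ge E_Q[\xi_i]$ implies $\pi^i(Y)\ge\pi^i(\xi_i)$. This is the statement $dQ/dP\in\partial^{GP}\pi^i(\xi_i)$.

(iv) ⇒ (iii), and (5). Put $Z=dQ/dP$. By the previous step and (6), $\pi^i(Y)\le\pi^i(\xi_i)$ implies $E[Z(Y-\xi_i)]\le0$. Lemma 24 provides weights such that
$$E[Z(\eta_i-\xi_i)\mid\mathcal F_t]\le\lambda_t^i\big(V_t^i(\eta_i)-V_t^i(\xi_i)\big).$$
For $\eta\in A(X)$ the left sides sum to zero, which gives (5). The case $t=0$ needs no relevance and gives (iii). ∎

### 4.1 Counterexamples

We first show that convexification is necessary for convex risk possibility sets, even against risk-neutral counterparties.

**Proposition 18** *Let $\pi$ satisfy (Aπ) and $\pi(c)=c$ for all $c\in\mathbb R$. Let $\phi:\mathbb R\to\mathbb R$ be continuous and strictly increasing. Then $\phi\circ\pi$ is convex if and only if*
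$$\{(\phi(\pi(Y)),E_Q[-Y]):Y\in L^\infty\}+\mathbb R^2_+$$
*is convex for every $Q\in\mathcal M_1$.*

*Proof* Convexity of $\phi\circ\pi$ clearly implies convexity of these sets. Conversely, let $\bar X=\theta X_1+(1-\theta)X_2$. By separation and Lemma 23, there is $Q\in\mathcal M_1$ such that $E_Q[Y]\ge E_Q[\bar X]$ implies $\pi(Y)\ge\pi(\bar X)$. Convexity of the corresponding set provides such a $Y$ with
$$\phi(\pi(Y))\le\theta\phi(\pi(X_1))+(1-\theta)\phi(\pi(X_2)).\qquad∎$$

Both examples below use the function
$$f(y)=y-1-\sin y .$$
It is an increasing homeomorphism of $\mathbb R$, with $y-2\le f(y)\le y$ and $f'(0)=0$.

Suppose that $\pi(y)=y$ and $\pi(y+H)=f(y)$ for some $H\in L^\infty$ and all $y\in\mathbb R$. Then no scale $\phi$ makes $\phi\circ\pi$ convex. Indeed, both $\phi$ and $\phi\circ f$ would be convex. As $\phi$ would be locally Lipschitz, $\phi\circ f$ would have derivative zero at $0$. This is impossible for a strictly increasing convex function on $\mathbb R$.

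*Example 19* (time consistency and the filtration) Let $Q\sim P$ with $Q\neq P$, and put
$$\pi(X)=E[X]\vee f(E_Q[X]).$$
This risk measure satisfies (Aπ), preserves constants and is relevant. Choose $H\in L^\infty$ with $E_Q[H]=0$ and $E[H]=-2$. Then $\pi(y+H)=f(y)$, so $\pi$ cannot be convexified.

If the second agent uses $E_Q$, the allocation $(H,-H)$ of the aggregate risk $0$ is Pareto optimal, since $\pi(Y)\ge f(E_Q[Y])$. It minimizes no positively weighted sum of the two risk measures, because $\lambda_1f(y)-\lambda_2y$ has a negative derivative at $0$.

The conditional versions $\pi_t(X)=E[X\mid\mathcal F_t]\vee f(E_Q[X\mid\mathcal F_t])$ satisfy (TC)(a) and (b). They are also weakly consistent: $\pi_t(X)\le m$ implies $\pi(X)\le m$ for $m\in\mathbb R$. So this weaker property does not suffice for Theorem 2. Finally, if $\mathcal F_t$ is trivial for all $t<T$, then $\pi$ satisfies (TC). So (AF) cannot be dropped.

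*Example 20* (continuity from above) Consider the filtration of a one-dimensional Brownian motion $W$, and let $A=\{W_T>0\}$. Denote by $S_t(Y)$ the smallest $\mathcal F_t$-measurable majorant of $Y$. Put $\pi_T(X)=X$ and
$$\pi_t(X)=S_t\big(X1_A+f(X)1_{A^c}\big),\qquad t<T .$$
For $t<T$ we have $P(A\mid\mathcal F_t)>0$. Together with $f(y)\le y$, this gives $\pi_t(y)=y$ on $L^\infty_t$. Since $S_s\circ S_t=S_s$, we also get $\pi_s=S_s$ on $L_t^\infty$ for $s\le t<T$, and (TC) follows.

Moreover, $\pi(X)\le m$ if and only if $X\le m$ on $A$ and $X\le f^{-1}(m)$ on $A^c$. Hence $\pi$ is monotone, quasiconvex and continuous from below. However, $\pi(y-2\cdot1_A)=f(y)$, so $\pi$ cannot be convexified. Thus continuity from below cannot replace continuity from above in Theorem 2(i).

### 4.2 Exactness of the quasiconvex inf-convolution

The operation studied in [20] is
$$\pi^\nabla(X)\triangleq\inf_{\eta\in A(X)}\max_i\pi^i(\eta_i).$$
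In our setting it can be recovered from classical inf-convolutions, and its minimizers can be described completely.

**Proposition 21** *(i) For $m\in\mathbb R$, we have $\pi^\nabla(X)\le m$ if and only if $V_\lambda^\square(X)\le\sum_i\lambda_i\phi^i(m)$ for all $\lambda\in[0,\infty)^I$.*

*(ii) The infimum defining $\pi^\nabla(X)$ is attained at $\xi$ if and only if $\xi$ is Pareto optimal and $\pi^1(\xi_1)=\dots=\pi^I(\xi_I)$.*

*Proof* (i) The inequality $\pi^\nabla(X)\le m$ means that $(\phi^i(m))_i$ lies in the closure of $\mathcal U(X)$. This closure is convex and stable under addition of $\mathbb R_+^I$. It is therefore the intersection of the half-spaces $\{v:\lambda\cdot v\ge V^\square_\lambda(X)\}$, $\lambda\in[0,\infty)^I$.

(ii) A minimizer is weakly Pareto optimal, as observed in [20], and hence Pareto optimal by Theorem 16. Suppose that some agent's risk is below the maximum. Moving a small sure loss to that agent from each of the others lowers the maximum, by (6) and continuity. This is a contradiction. Conversely, if all the risks are equal, an allocation with a smaller maximum would improve every agent. ∎

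### 4.3 Optimal risk sharing

Let $X_1,\dots,X_I$ be the initial risks, with sum $X$. An *optimal risk sharing* is a Pareto optimal allocation that is individually rational, that is, $\pi^i(\xi_i)\le\pi^i(X_i)$ for all $i$.

**Corollary 22** *An allocation is an optimal risk sharing if and only if, for some $\lambda\in(0,\infty)^I$, it solves the convex problem*
$$\min\Big\{\sum_i\lambda_iV^i(\eta_i):\ \eta\in A(X),\ V^i(\eta_i)\le V^i(X_i)\text{ for all }i\Big\}.$$

*Proof* Necessity follows from Theorem 16(iii). For sufficiency, a Pareto improvement of a feasible allocation is feasible and has a strictly smaller weighted sum. ∎

## 5 Appendix

The following two lemmas are standard arguments of convex duality, written in the form used above.

**Lemma 23** *Let $\pi$ satisfy (Aπ), and let $C=\{\pi<m\}$ be nonempty. Then $C$ is convex and norm-open. Every $\mu\in(L^\infty)^*$ that is bounded above on $C$ has the form $\mu(Y)=E[ZY]$ with $Z\in L^1_+$.*

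*Proof* Convexity follows from quasiconvexity. If $Y\in C$, then $Y+\delta\in C$ for some $\delta>0$, so $C$ is open by monotonicity. Since $C-L^\infty_+\subseteq C$, the functional $\mu$ is positive.

Let $B_k\downarrow\emptyset$ and $\varepsilon>0$, and choose $Y\in C$ with $\mu(Y)>\sup_C\mu-\varepsilon$. For large $k$ we have $Y+1_{B_k}\in C$, so $\mu(1_{B_k})<\varepsilon$. Thus $\mu$ is countably additive. ∎

**Lemma 24** *In the setting of Theorem 2, let $t=0$ or let $\pi$ be relevant, and put $V_t=\phi_t\circ\pi_t$. Let $\xi\in L^\infty$, and let $Z$ be a probability density such that $\pi(Y)\le\pi(\xi)$ implies $E[Z(Y-\xi)]\le0$. Then there is a finite $\mathcal F_t$-measurable $\lambda\ge0$, strictly positive on $\{E[Z\mid\mathcal F_t]>0\}$, such that*
$$E[Z(Y-\xi)\mid\mathcal F_t]\le\lambda\,(V_t(Y)-V_t(\xi)),\qquad Y\in L^\infty .$$

*Proof* Write $l(Y)$ for the left side, and put $\Delta(Y)=V_t(Y)-V_t(\xi)$. Let $A=\{\Delta(Y)\le0<l(Y)\}$. By (TC), $\pi(Y1_A+\xi1_{A^c})\le\pi(\xi)$. Hence $E[l(Y)1_A]\le0$, and $A$ is null. So
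$$l(Y)\le0\quad\text{on }\{\Delta(Y)\le0\}.\tag{7}$$

On $\{\Delta(Y)>0>\Delta(Y')\}$, choose an $\mathcal F_t$-measurable weight $\theta\in(0,1)$ with $\theta\Delta(Y)+(1-\theta)\Delta(Y')=0$. Convexity of $V_t$ and (7), applied to $\theta Y+(1-\theta)Y'$, give
$$\frac{l(Y)}{\Delta(Y)}\le\frac{l(Y')}{\Delta(Y')}\quad\text{on this event}.\tag{8}$$
Define
$$\lambda=\operatorname*{ess\,sup}_{Y\in L^\infty}\ \frac{l(Y)}{\Delta(Y)}1_{\{\Delta(Y)>0\}}.$$
The required inequality holds on $\{\Delta(Y)>0\}$ by definition, and on $\{\Delta(Y)\le 0\}$ by (7) and (8). Taking $Y'=-\|\xi\|_\infty-1$ in (8) shows that $\lambda$ is finite. Taking $Y=\|\xi\|_\infty+1$ gives the stated positivity. ∎
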